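# A Short Analysis of Buffered $k$-MinHash over Fully-Dynamic Data Streams with Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to keep the $k$-MinHash signatures of subsets of a universe of size $N$ up to date under insertions and deletions, when a set can be read again through an expensive *recovery query*. Clementi, Gualà, Pepè Sciarria and Straziota [WSDM'25] gave a buffered sketch for this task. It takes $O(k\log N)$ words per set, returns the exact signature in $O(k)$ time, and has $O(k\log N)$ amortized update time with high probability.

We give a short, self-contained proof of their theorem. One deterministic inequality bounds the cost of all recovery queries, and Markov's inequality finishes the argument. The proof needs no credit scheme, no reduction to deletion-only streams, no probabilistic restart after a rebuild, and no construction of min-wise independent hash functions. The failure probability is $N^{-c}$ for any chosen constant $c$, whatever the length of the stream and the number of sets.

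## 1 Introduction

Many data-mining tasks compare subsets of a large universe $U=[N]$ by their Jaccard similarity $|A\cap B|/|A\cup B|$. The standard sketch for this purpose is the $k$-MinHash signature [2, 3], which records the minimum of each of $k$ hash functions over the set. Insertions are easy to handle. A deletion, however, may remove a minimum, and the signature does not tell us what replaces it.

Bury, Schwiegelshohn and Sorella [4] handle deletions with a different sketch, which has weaker similarity guarantees. Clementi et al. [7] keep the exact signature by allowing the algorithm to read a set again when necessary. Their *$\ell$-buffered $k$-MinHash* stores up to $\ell$ small values per hash function, and it is rebuilt when a buffer runs empty. Buffers of varying size had been used earlier for top-$k$ views in databases [13]. The sketch of [7] has since been applied to dynamic quasi-clique detection [5].

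### 1.1 Our Contribution

We give a simpler proof of the main result of Clementi et al. [7, Theorem 4.9]. For every constant $c$ and a suitable $\ell=\Theta(\log N)$, their sketch has the following guarantees (see Theorem 4.4):

- each set takes $O(k\log N)$ words;
- any stream of $T$ updates, over any number of sets, takes $O(Tk\log N)$ time with probability at least $1-N^{-c}$;
- the exact signature of any set is available in $O(k)$ time.

The data structure is theirs, and our contribution is the analysis. It covers the hash families used in [7], and it also applies directly to random polynomials. No set has more than $N$ elements, so our probability bound implies the one in [7], which refers to the largest set size.

**Paper's Organization.** Section 2 fixes the model and the hash families. Section 3 compares the two proofs and credits the tools we use. Section 4 contains the sketch and the complete proof. Section 5 poses an open question, and the Appendix discusses very large $k$.

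## 2 Preliminaries

Given hash functions $h_1,\dots,h_k$ on $U$, the *signature* of a nonempty set $A$ is $(\min h_1(A),\dots,\min h_k(A))$.

An *update* inserts an element into, or deletes an element from, one of $m$ sets. It may be *non-legal*: inserting a present element or deleting an absent one leaves the set unchanged. The initial sets are arbitrary, and their sketches are built before the stream starts. As in the analysis of [7], the input is fixed independently of the hash functions. A *recovery query* streams the current content of a set $A$ in $O(|A|+1)$ time. Arithmetic on $O(\log N)$-bit numbers takes constant time, $N\ge2$, and logarithms are binary.

**Definition 2.1.** A hash family is *admissible* if its functions can be stored in $O(\ell)$ words and evaluated in $O(\ell)$ time, and a random member $h$ has at least one of the following properties.

- **(a) $2\ell$-wise independence.** For some $q\ge N$, the values of $h$ on any $2\ell$ or fewer distinct elements are independent and uniform in $\{0,\dots,q-1\}$.
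- **(b) Approximate $\ell$-min-wise independence.** For all disjoint nonempty $X,A\subseteq U$ with $|X|=\ell$,
$$\Pr[\max h(X)\le\min h(A)]\le 2\Big/\binom{|A|+\ell}{\ell}.$$

Admissible families exist. For a prime $q$ with $N\le q\le N^{O(1)}$, the polynomials of degree less than $2\ell$ modulo $q$ satisfy (a) by interpolation, and Horner's rule evaluates them in $O(\ell)$ time.

Property (b) is the upper bound in the definition used in [7, 8]. We include it only so that the theorem covers those families as well.

## 3 Comparison with the previous analysis

The proof in [7] is the only one we know of. It obtains the time bound in four steps.

1. It imports the construction of approximately $\ell$-min-wise independent functions by Feigenblat, Porat and Shiftan [8].
2. It bounds the probability that a fixed set of deletions empties a newly built buffer.
3. It passes to mixed streams by asserting that deletion-only streams are the worst case.
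4. It pays for the first rebuild by the accounting method, treating small and large sets separately, and then restarts the argument.

The assertion in step 3 is not proved there, and the restart needs further justification. The hash functions are never redrawn, so the set present at a rebuild depends on them, whereas step 2 concerns a fixed set. The failure probabilities must also be combined over arbitrarily many rebuilds.

We replace steps 3 and 4 by inequality (2) below, which holds for every choice of hash functions. Probabilities are then needed only for fixed sets, and they are combined by linearity of expectation. None of the three issues arises.

We replace steps 1 and 2 by Lemma 4.2. Min-wise independence asks for a sharp estimate of a tiny probability for every $\ell$-subset. Its recent proof by Chen, Huang, Li and Wang [6] sums over all thresholds, using Bonferroni inequalities, a tail bound and a dyadic decomposition. We need only a crude upper bound on one event, and for that one threshold and one second moment suffice.

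The individual tools are known. Looking back from a fixed state is in the spirit of backwards analysis [11]. Splitting hash values at a threshold is standard in the study of min-wise hashing [9, 12]. The second-moment estimate in Lemma 4.2 is a weak form of a bound of Benjamini, Gurel-Gurevich and Peled [1] (see also [10]). The one-line case (b) of that lemma is the union bound of [7, Lemma 4.6]. We prove all of these steps here.

## 4 The $\ell$-buffered $k$-MinHash

**Main Technical Ideas.** A rebuild that reads $n$ elements is affordable if at least $n/20$ updates have passed since the previous one. If it comes sooner, then $\ell$ of the elements named by the last $n/20$ updates must precede the entire current set in some hash order. This last event refers only to the input and the hash functions, and not to the state of the sketch. Its probability is exponentially small in $\ell$, so we can afford to charge $N$ whenever it occurs.

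### 4.1 Definitions and Properties

A hash function $h$ orders $U$: we say that $x$ *precedes* $y$ if $(h(x),x)$ is lexicographically smaller than $(h(y),y)$. We write $\prec_i$ for the order given by $h_i$, and we place a symbol $\infty$ after all elements.

We recall the sketch of [7]. For a set $A$ and each $i\in[k]$, it keeps a *buffer* $B_i$ of at most $\ell$ elements and a *threshold* $\delta_i\in U\cup\{\infty\}$. The operations are as follows.

- **Insert$(x)$.** For each $i$ with $x\preceq_i\delta_i$, replace $B_i$ by the first $\ell$ elements of $B_i\cup\{x\}$ (all of them if there are fewer). If now $|B_i|=\ell$, set $\delta_i$ to the last element of $B_i$.
- **Init$(A)$.** Set $B_i=\emptyset$ and $\delta_i=\infty$ for all $i$, and insert the elements of $A$ one at a time.
- **Delete$(x)$.** Remove $x$ from every buffer. If some buffer is now empty, a *fault* occurs: recover the current set and run Init on it.

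The sketch satisfies the invariant
$$B_i=\{x\in A: x\preceq_i\delta_i\}.\tag{1}$$
Indeed, (1) holds for the empty set, and Insert discards only elements beyond the resulting threshold. Removing $x$ from both $A$ and $B_i$ also preserves (1), so it holds at the moment a fault is detected. None of this requires updates to be legal.

**Lemma 4.1.** *With an admissible family, the sketch takes $O(k\ell)$ words and returns the signature in $O(k)$ time. An update takes $O(k\ell)$ time, plus $O(k\ell)$ time per recovered element if it causes a fault.*

*Proof.* Store each buffer as a sorted array of pairs $(h_i(x),x)$. Hashing an element and updating one array take $O(\ell)$ time, which gives the space and update bounds.

After Init or Delete, either all buffers are nonempty, or $A=\emptyset$ and all thresholds are $\infty$. From either state, Insert leaves all buffers nonempty. Hence, if $A\neq\emptyset$, invariant (1) shows that the first entry of $B_i$ holds $\min h_i(A)$. ∎

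### 4.2 Performance Analysis

It remains to count the recovered elements. We say that $D$ *leads* $A$ under $h$ if there are $\ell$ elements of $D$ each of which precedes every element of $A$.

**Lemma 4.2.** *Fix $D,A\subseteq U$ with $|D|\le|A|/20$, and draw $h$ from an admissible family. Then $D$ leads $A$ with probability at most $2\cdot2^{-\ell}$.*

*Proof.* Let $d=|D|$ and $n=|A|$. We may assume $d\ge\ell$, so $n\ge20\ell$. In case (b), a union bound over the $\ell$-subsets of $D\setminus A$ gives at most $2\binom d\ell/\binom{n+\ell}{\ell}\le2(d/n)^\ell$, which suffices.

In case (a), choose a multiple $p$ of $1/q$ in $[2\ell/n,\,3\ell/n]$. One exists because $q\ge n$. Call $x$ *low* if $h(x)<pq$, which happens with probability $p$. If $D$ leads $A$, then either $D$ has $\ell$ low elements or $A$ has none. The first event has probability at most
$$\binom d\ell p^\ell\le\Big(\frac{edp}{\ell}\Big)^\ell\le\Big(\frac{3e}{20}\Big)^\ell\le2^{-\ell}.$$

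For the second event, let
$$\xi_x=1-\frac{\mathbf 1[x\text{ is low}]}{p},\qquad Y=\sum_{S\subseteq A,\ |S|=\ell}\ \prod_{x\in S}\xi_x .$$
The $\xi_x$ are $2\ell$-wise independent, with $\mathbb E[\xi_x]=0$ and $\mathbb E[\xi_x^2]=1/p-1$. Each cross term of $Y^2$ involves at most $2\ell$ of them and contains one to the first power, so it has mean zero. Thus $\mathbb E[Y^2]\le\binom n\ell p^{-\ell}$. If $A$ has no low element, then $Y=\binom n\ell$. By Markov's inequality for $Y^2$, this has probability at most
$$\frac1{\binom n\ell p^\ell}\le\Big(\frac{\ell}{np}\Big)^\ell\le2^{-\ell}.\qquad∎$$

**Lemma 4.3.** *Consider any number of sketches, each using at most $k$ functions drawn from an admissible family (possibly shared), and a fixed stream of $T\ge1$ updates to them. With probability at least $1-2kN2^{-\ell}$, the recovery queries return at most $21T$ elements in total.*

*Proof.* Consider one sketch and number its own updates $1,2,\dots$. Define:

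- $A_t$, its set after update $t$, with $A_0$ the initial set;
- $D_t$, the set of elements named by the last $\lfloor|A_t|/20\rfloor$ of the updates $1,\dots,t$ (by all of them if there are fewer);
- $Z_t$, the number of its hash functions under which $D_t$ leads $A_t$.

The sets $A_t$ and $D_t$ depend only on the input, so Lemma 4.2 gives $\mathbb E[Z_t]\le2k2^{-\ell}$ for every $t$.

Suppose that update $t$ causes a fault. Let $s$ be the time of the previous fault, or $0$ if there is none. We claim that
$$|A_t|\le20(t-s)+NZ_t.\tag{2}$$

Assume $|A_t|>20(t-s)$, since otherwise (2) is clear. Let $B_i$ be a buffer found empty. By (1), $\delta_i$ precedes every element of the nonempty set $A_t$, so $\delta_i\neq\infty$. Hence $\delta_i$ was assigned, during or after the Init at time $s$, as the last element of a full buffer. The $\ell$ elements of that buffer belonged to the set at that time, and they precede every element of $A_t$. In particular they are not in $A_t$, so they were deleted by updates among $s+1,\dots,t$. As $t-s\le\lfloor|A_t|/20\rfloor$, they lie in $D_t$. Thus $Z_t\ge1$, and (2) follows from $|A_t|\le N$.

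Now sum (2) over all faults of all sketches. The gaps $t-s$ add up to at most $T$. So at most $20T+NZ$ elements are recovered, where $Z$ is the sum of the $Z_t$ over all $T$ updates, whether or not they cause a fault. By Markov's inequality,
$$\Pr[NZ\ge T]\le\frac{N\,\mathbb E[Z]}{T}\le2kN2^{-\ell}.\qquad∎$$

It remains to choose the parameters. Fix an integer constant $c\ge1$, set
$$\ell=\lceil(2c+1)\log N\rceil+1,$$
and draw $h_1,\dots,h_k$ from any admissible family. For $k\le N^c$ we run the operations of [7] unchanged. This covers every polynomially bounded $k$, by the choice of $c$. For $k>N^c$ we split the buffers into $\lceil k/N^c\rceil$ groups of at most $N^c$ each, and a fault rebuilds only its own group. The Appendix shows that some such provision is necessary when $k$ is unrestricted.

**Theorem 4.4.** *For all $k$ and $m$, the $\ell$-buffered $k$-MinHash maintains the signatures of $m$ subsets of $[N]$ under arbitrary insertions and deletions, with the following guarantees.*

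- *Memory: each set takes $O(k\log N)$ words.*
- *Time: every stream, of any length, is processed in $O(k\log N)$ amortized time per update with probability at least $1-N^{-c}$.*
- *Response: the signature of any set is returned in $O(k)$ time, and it always equals the signature computed from scratch with $h_1,\dots,h_k$.*

*Proof.* Lemma 4.1 gives the memory and response bounds. Consider a stream of $T$ updates.

If $k\le N^c$, then $2kN2^{-\ell}\le N^{-c}$. By Lemmas 4.1 and 4.3, the total time is $O(k\ell T)$ with probability at least $1-N^{-c}$.

If $k>N^c$, regard each of the $g=\lceil k/N^c\rceil$ groups as a sketch with at most $N^c$ functions. These sketches receive $gT$ updates in all. The same lemmas give total time $O(N^c\ell\cdot gT)=O(k\ell T)$ with the same probability. ∎

## 5 Future Work

The randomness of the hash functions enters the analysis only through Lemma 4.2. The experiments in [7] use simple tabulation hashing, which is not even approximately 4-min-wise independent [6]. It would be interesting to know whether it satisfies a version of Lemma 4.2 strong enough to explain the few faults observed there.

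## Appendix: Very Large Values of $k$

This appendix is not needed for Theorem 4.4. It shows that rebuilding all $k$ buffers at every fault cannot give the stated bound for unrestricted $k$.

Fix a large $N$, any $\ell=O(\log N)$, and the polynomial family of Section 2. As $k\to\infty$, every member of the family is drawn with probability tending to 1. For each $\ell$-set $S$, the polynomial $\prod_{a\in S}(x-a)$ vanishes exactly on $S$, so it places $S$ first.

Insert all of $U$ and then delete it. When the deletions begin, and again after each rebuild, the next $\ell$ elements to be deleted form an entire buffer. A fault therefore occurs every $\ell$ deletions, and $\Omega(N^2/\ell)$ elements are recovered. Each is hashed $k$ times, so the amortized time is $\Omega(kN/\log N)$.
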